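# A Short Proof that Max-Product Can Implement Graph Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph cuts minimizes any binary submodular energy on a graph, while max-product belief propagation (MP) can settle on a wrong answer. Tarlow, Givoni, Zemel and Frey (2011) traced this failure to scheduling and damping. Their version of MP reproduces graph cuts step by step and ends at an optimal fixed point.

We give a short, elementary proof of their result. Each message is written as one number and measured from the current flow. After a change of sign on one side of the minimum cut, MP only adds and takes minima of nonnegative numbers. Convergence then follows from monotonicity, and optimality from a one-line inequality.

## 1 Introduction

Graph cuts and max-product belief propagation are two standard tools for maximum a posteriori (MAP) inference in graphical models. The first is exact for binary submodular energies. The second applies far more widely, but it has suboptimal fixed points even on these energies (Kulesza & Pereira, 2008).

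Tarlow et al. (2011) connected the two through a scheduling and damping scheme called Augmenting Paths Max-Product (APMP). They showed that (a) its first phase performs the same reparameterizations as an augmenting path algorithm, and (b) the whole algorithm converges to an optimal MP fixed point. Their proof uses seven lemmas and a corollary. It tracks the changes in unary and pairwise beliefs, converts them into changes of potentials, splits the resulting model into "homogeneous islands", and sketches why messages saturate on the loops of each island.

Our goal is to prove (a) and (b), for the same algorithm, with much less machinery. We subtract a flow from the messages, which turns the capacities in the update rules into residual capacities. Each phase then needs one short lemma.

The proof makes no distinction between loopy and acyclic regions, and (b) needs neither pairwise beliefs nor islands. It gives exact convergence in finitely many steps, for real potentials and for every fair schedule in the second phase. The only outside result we use is the classical fact that an augmenting path algorithm can be made to terminate.

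## 2 Background and Notation

**Binary Submodular Energies:** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite simple graph. For $x\in\{0,1\}^{\mathcal V}$, let $E(x)=\sum_i\Theta_i(x_i)+\sum_{ij\in\mathcal E}\Theta_{ij}(x_i,x_j)$, where the potentials are real and each $\Theta_{ij}$ is submodular. As in Tarlow et al., the energy is given in the standard canonical form

$$
\Theta_i=(c_{it},\,c_{si}),\qquad
\Theta_{ij}=\begin{bmatrix}0&c_{ij}\\ c_{ji}&0\end{bmatrix},
$$

with all coefficients nonnegative and $\min(c_{si},c_{it})=0$. Every binary submodular energy has this form up to an additive constant. Thus $E=E_c$, where

$$
E_c(x)=\sum_i\big[c_{si}x_i+c_{it}(1-x_i)\big]+\sum_{(i,j)}c_{ij}(1-x_i)x_j . \tag{1}
$$

Here $(i,j)$ ranges over ordered pairs of neighbors. Sums over $k$ below range over the neighbors of $i$.

### 2.1 Graph Cuts

Regard $c$ as the arc capacities of a network on $\mathcal V\cup\{s,t\}$. A *flow* is a vector $\phi\le c$ satisfying

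$$
\phi_{si},\phi_{it}\ge0,\qquad \phi_{ij}=-\phi_{ji},\qquad \phi_{si}-\phi_{it}+\sum_k\phi_{ki}=0 . \tag{2}
$$

Its *residual capacities* are $r=c-\phi\ge 0$. By (2), the quadratic and linear terms of $E_\phi$ vanish, leaving the constant $\sum_i\phi_{it}$. Since (1) is linear in $c$,

$$
E(x)=E_r(x)+\sum_i\phi_{it}. \tag{3}
$$

This is the *graph cuts reparameterization* given by $\phi$ (see Kohli & Torr, 2007). Because $E_r\ge0$, any $x$ with $E_r(x)=0$ is optimal.

An *augmenting path* is a simple path $(s,i_1,\dots,i_n,t)$ whose smallest residual capacity $f$ is positive. To *augment* is to add $f$ to $\phi$ on each arc of the path and subtract $f$ on the reverse of each non-terminal arc. The result is again a flow. Graph cuts starts from $\phi=0$ and augments until no augmenting path remains.

A rule for choosing the paths is *terminating* if this process stops. Always choosing a shortest path is such a rule (Edmonds & Karp, 1972; see Section 6).

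### 2.2 Max-Product Belief Propagation

We use the min-sum form of MP. A message matters only up to an additive constant, so we record its value at label 1 minus its value at label 0. Write $u_i$ for the message $\Theta_i\to x_i$, $v_{ij}$ for $x_i\to\Theta_{ij}$, and $m_{ij}$ for $\Theta_{ij}\to x_j$. Put $h_i=c_{si}-c_{it}$, and let $[y]_a^b$ be the point of the interval $[a,b]$ nearest to $y$. The updates are

$$
u_i\leftarrow h_i,\qquad
v_{ij}\leftarrow u_i+\sum_{k\ne j}m_{ki},\qquad
m_{ij}\leftarrow[v_{ij}]_{-c_{ji}}^{\,c_{ij}} . \tag{4}
$$

To check the last one, note that $\Theta_{ij}$ maps the incoming vector $(0,v)$ to $(\min(0,c_{ji}+v),\ \min(c_{ij},v))$, and subtract the first entry from the second.

*Strict MP* applies all updates in parallel at each step. More generally, a *fair schedule* applies some set of updates in parallel at each step, and applies each update infinitely often. A *fixed point* is a state that no update changes.

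**Decoding:** The belief at $i$ is $b_i=h_i+\sum_k m_{ki}$. We set $x_i=0$ if $b_i>0$ and $x_i=1$ if $b_i<0$. Ties may be broken in any *consistent* way, meaning that two tied variables sharing a nonzero pairwise potential receive the same label. Giving every tie label 0 is one example.

Tarlow et al. state this consistency convention in their Section 2.1, and some such convention is necessary. If the energy is a single penalty for disagreement between two variables, both beliefs stay zero, but only two of the four assignments are optimal.

### 2.3 Flow = Change of Origin

Given any flow $\phi$, define the *centered messages*

$$
\hat u_i=u_i-(\phi_{si}-\phi_{it}),\qquad
\hat v_{ij}=v_{ij}-\phi_{ij},\qquad
\hat m_{ij}=m_{ij}-\phi_{ij}.
$$

We say that the messages *represent* $\phi$ if all of these are zero.

Put $e_i=r_{si}-r_{it}$. By (2), $\phi_{ij}=\phi_{si}-\phi_{it}+\sum_{k\ne j}\phi_{ki}$. Also, subtracting $\phi_{ij}$ carries the interval $[-c_{ji},c_{ij}]$ to $[-r_{ji},r_{ij}]$. Hence (4) is the same as

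$$
\hat u_i\leftarrow e_i,\qquad
\hat v_{ij}\leftarrow\hat u_i+\sum_{k\ne j}\hat m_{ki},\qquad
\hat m_{ij}\leftarrow[\hat v_{ij}]_{-r_{ji}}^{\,r_{ij}}, \tag{5}
$$

and the beliefs are $b_i=e_i+\sum_k\hat m_{ki}$.

## 3 Augmenting Paths Max-Product

We restate the algorithm of Tarlow et al. in this notation. All messages start at zero.

**Phase 1:** The scheduler assigns to the arcs $(s,i)$, $(i,t)$ and $(i,j)$ the respective capacities

$$
c_{si}-\max(u_i,0),\qquad c_{it}-\max(-u_i,0),\qquad c_{ij}-v_{ij}. \tag{6}
$$

While there is a simple path $(s,i_1,\dots,i_n,t)$ whose smallest capacity $f$ is positive, it selects one and performs the following iteration.

1. At $i=i_1$ and $i=i_n$, apply the damped update $u_i\leftarrow\lambda_iu_i+(1-\lambda_i)h_i$, where $\lambda_i=1-f/|h_i-u_i|$. This moves $u_i$ a distance $f$ toward $h_i$.
2. Pass forward: update $v_{i_1i_2},m_{i_1i_2},v_{i_2i_3},\dots,m_{i_{n-1}i_n}$ in order, using (4).
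3. Pass backward in the same way, from $i_n$ to $i_1$.

**Phase 2:** When no such path remains, run Strict MP. We allow any fair schedule in its place.

## 4 APMP Phase 1 Analysis

We first show that Phase 1 stores a flow in its messages.

**Lemma 1 (Messages Are Flows).** *Suppose the messages represent a flow $\phi$. Then the capacities (6) are its residual capacities. After an iteration of Phase 1, the messages represent the flow obtained by augmenting $\phi$ along the selected path.*

*Proof.* We have $v_{ij}=\phi_{ij}$ and $u_i=\phi_{si}-\phi_{it}$. At most one terminal arc at $i$ has positive capacity, so at most one of $\phi_{si},\phi_{it}$ is nonzero, and (6) equals $r$. For the same reason, $h_i-u_i=e_i$ equals $r_{si_1}\ge f$ at $i_1$ and $-r_{i_nt}\le-f$ at $i_n$. So both damping factors lie in $[0,1)$, and step 1 sets $\hat u_{i_1}=f$ and $\hat u_{i_n}=-f$.

Now apply (5) to each non-terminal arc $(i,j)$ of the path in turn. The sum for $\hat v_{ij}$ has exactly one nonzero term, the value $f$ arriving from the preceding factor. As $f\le r_{ij}$, we get $\hat v_{ij}=\hat m_{ij}=f$.

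In the backward pass, the sum for $\hat v_{ji}$ omits the forward message $\hat m_{ij}$, so its only nonzero term is $-f$. As $-f\ge-r_{ij}$, we get $\hat v_{ji}=\hat m_{ji}=-f$. These are exactly the changes that augmenting makes to $\phi$. ∎

The initial messages represent the zero flow. By induction, Phase 1 therefore runs in lockstep with graph cuts.

### 4.1 Induced Reparameterization

Tarlow et al. express this equivalence through potentials built from beliefs. Let $\beta_i=u_i+\sum_km_{ki}$ be the belief computed with the damped unary message. They take the belief reparameterization of the "used" energy, whose unary potentials are the current unary messages, and add back the unused part of each unary potential. Up to additive constants, this gives

$$
\begin{aligned}
\tilde\Theta_i(x_i)&=\Theta_i(x_i)+(\beta_i-u_i)x_i,\\
\tilde\Theta_{ij}(x_i,x_j)&=\Theta_{ij}(x_i,x_j)+(v_{ij}-\beta_i)x_i+(v_{ji}-\beta_j)x_j .
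\end{aligned}
$$

**Theorem 1 (Equivalence with Graph Cuts).** *Run Phase 1 and graph cuts with the same choice of paths. Before and after each iteration, $\tilde\Theta$ is the graph cuts reparameterization (3). In particular, the two algorithms change the potentials identically.*

*Proof.* By Lemma 1 the messages represent the current flow $\phi$ of graph cuts, so $\beta_i=0$ by (2). Substituting,

$$
\tilde\Theta_i=(r_{it},\,r_{si})+\phi_{it},\qquad
\tilde\Theta_{ij}=\begin{bmatrix}0&r_{ij}\\ r_{ji}&0\end{bmatrix}.
$$

These are the terms of (3). ∎

## 5 APMP Phase 2 Analysis

By Lemma 1, Phase 2 begins with messages that represent a flow $\phi$ with no augmenting path. We center at this flow from now on.

Let $S\subseteq\mathcal V$ be the set of nodes reachable from $s$ along arcs of positive residual capacity. Then

$$
r_{it}=r_{ij}=r_{sj}=0\qquad\text{for } i\in S,\ j\notin S. \tag{7}
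$$

Put $\sigma_i=1$ for $i\in S$ and $\sigma_i=-1$ otherwise. By (7), $\sigma_ie_i=|e_i|$. We multiply each centered message by the sign of the variable that sends or receives it:

$$
U_i=\sigma_i\hat u_i,\qquad V_{ij}=\sigma_i\hat v_{ij},\qquad M_{ij}=\sigma_j\hat m_{ij}.
$$

Finally, let $\rho_{ij}=r_{ij}$ if $i\in S$, and $\rho_{ij}=r_{ji}$ otherwise. By (7), $\rho_{ij}=0$ whenever $\sigma_i\ne\sigma_j$.

**Lemma 2 (Sign-Free Updates).** *Throughout Phase 2, $U$, $V$ and $M$ are nonnegative, the updates are*

$$
U_i\leftarrow|e_i|,\qquad
V_{ij}\leftarrow U_i+\sum_{k\ne j}M_{ki},\qquad
M_{ij}\leftarrow\min(V_{ij},\rho_{ij}), \tag{8}
$$

*and $\sigma_ib_i=|e_i|+\sum_kM_{ki}$.*

*Proof.* The first two updates and the belief formula are those of Section 2.3, multiplied by $\sigma_i$. If $V_{ij}\ge0$, the third update in (5) sets $\hat m_{ij}$ to $\sigma_i\min(V_{ij},\rho_{ij})$. Either $\sigma_i=\sigma_j$ or this value is zero, so $M_{ij}$ becomes $\min(V_{ij},\rho_{ij})$. All values start at zero and (8) preserves nonnegativity, so the claim follows by induction. ∎

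The main result now follows directly from (8).

**Theorem 2 (Convergence to an Optimal Fixed Point).** *On any binary submodular energy, APMP with any terminating path rule reaches a fixed point of Strict MP in finitely many steps. Every assignment decoded from this fixed point minimizes the energy.*

*Proof.* Phase 1 stops, by Lemma 1.

**Convergence.** Let $z=(U,V,M)$, and let $F(z)$ collect the right-hand sides of (8). The map $F$ is nondecreasing, and initially $z=0\le F(z)$. If $z\le F(z)$, then replacing some coordinates of $z$ by those of $F(z)$ gives a state $z'$ with

$$
z\le z'\le F(z)\le F(z').
$$

So no coordinate ever decreases.

Each coordinate is always a nonnegative integer combination of the positive numbers among the $|e_i|$ and $\rho_{ij}$, because sums and minima preserve this property. It is also at most $\sum_i|e_i|+\sum_{(i,j)}\rho_{ij}$. Only finitely many such combinations obey this bound, so $z$ is eventually constant. Every update is applied again after that time, so the final state is a fixed point.

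**Optimality.** At the fixed point, Lemma 2 gives $|b_i|=V_{ij}+M_{ji}$ for all neighbors $i,j$, and also $V_{ji}\ge M_{ji}$. Therefore

$$
|b_j|=V_{ji}+M_{ij}\ \ge\ M_{ji}+\min(V_{ij},\rho_{ij})\ \ge\ \min(|b_i|,\rho_{ij}). \tag{9}
$$

Let $x$ be a decoded assignment. By (3), it suffices to show that every term of $E_r(x)$ is zero. We use (7) and the inequality $\sigma_ib_i\ge|e_i|$ from Lemma 2.

If $r_{si}>0$, then $i\in S$ and $b_i\ge r_{si}$, so $x_i=0$. If $r_{it}>0$, then $i\notin S$ and $b_i\le-r_{it}$, so $x_i=1$. Hence the unary terms vanish.

Suppose a pairwise term is nonzero, so that $r_{ij}>0$, $x_i=0$ and $x_j=1$. Then $b_i\ge0\ge b_j$. The two beliefs are not both zero, because ties are broken consistently and $c_{ij}+c_{ji}=r_{ij}+r_{ji}>0$.

- If $b_i>0$, then $i\in S$, so $j\in S$ and $\rho_{ij}=r_{ij}>0$. By (9), $b_j>0$.
- If $b_j<0$, then $j\notin S$, so $i\notin S$ and $\rho_{ji}=r_{ij}>0$. By (9) with $i$ and $j$ exchanged, $b_i<0$.

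Both cases contradict $b_i\ge0\ge b_j$. Hence $E_r(x)=0$. ∎

## 6 Convergence Guarantees

By Lemma 1, Phase 1 takes exactly as many iterations as graph cuts. Edmonds and Karp (1972) proved that, in a network with $N$ nodes, $A$ arcs and nonnegative real capacities, the shortest path rule stops after $O(NA)$ augmentations. On a connected graph this gives the $O(|\mathcal V||\mathcal E|^2)$ running time quoted by Tarlow et al. With rational potentials every rule terminates, since each augmentation raises the bounded quantity $\sum_i\phi_{it}$ by at least the reciprocal of a common denominator.

The requirement of a terminating rule is implicit in the original theorem and cannot be dropped. With irrational capacities, badly chosen augmentations can continue forever (Zwick, 1995), and Phase 1 would reproduce them.

As Tarlow et al. point out, Phase 2 may be slow to reach its fixed point. An optimal assignment is nevertheless available early, with no change to the potentials. Take a simple path $(s,i_1,\dots,i_n)$ with positive residual capacities. Under Strict MP, (8) makes $U_{i_1},V_{i_1i_2},M_{i_1i_2},\dots,M_{i_{n-1}i_n}$ positive by steps $1,2,3,\dots,2n-1$, and they stay positive. So after $2|\mathcal V|-1$ steps, $b_i>0$ holds exactly on $S$. Decoding with ties sent to label 1 then gives $E_r(x)=0$, by (7).

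## 7 Related Work

The closest work is that of Tarlow et al. (2011), and we know of no other proof of their two theorems. The algorithm and the identification of message differences with flows are theirs. So is the picture of Phase 2 in which no information crosses the cut and messages reinforce one another on each side. They also remark, without proof, that other Phase 2 schedules work. Our contribution is the argument: identity (5) handles both phases, recursion (8) replaces the analysis of islands and loops, and inequality (9) gives optimality edge by edge.

Several of our tools are standard. Identity (5) is a scalar instance of the reparameterization view of MP (Wainwright, Jaakkola & Willsky, 2004), and multiplying by $\sigma$ is the usual gauge transformation for Ising models. The clipped update (4) and its monotonicity appear, for example, in Perugini and Ricci-Tersenghi (2018), who use them to study extremal fixed points. Those fixed points need not be optimal. Monotone iteration also underlies the analyses of sum-product by Dembo and Montanari (2010) and Koehler (2019), for ferromagnetic models whose fields all have the same sign.

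Other exactness results concern different procedures. Kolmogorov and Wainwright (2005) treat tree-reweighted message passing, Weiss, Yanover and Meltzer (2007) treat convex belief propagation, and Chertkov (2008) assumes access to a global minimizer of the Bethe free energy. Ajanthan, Hartley and Salzmann (2017) give a message passing interpretation of their max-flow algorithm for multilabel submodular energies.

## 8 Conclusions

Both phases of APMP become simple when messages are measured from a flow. In Phase 1, the damping keeps each increment within the residual capacities, so nothing is clipped and a pass along a chain is an augmentation. In Phase 2, a saturated cut fixes the sign of every centered message, and their magnitudes rise through a finite set of values to an optimal fixed point.

The analysis of Phase 2 uses only that its initial messages represent a flow with no augmenting path. Any maximum flow, however it is computed, is therefore an initialization from which undamped MP converges to an optimal fixed point under every fair schedule.
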